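# Basis selection for anisotropic smoothing splines via scrambled nets

Claude

*Autonomous unpublished manuscript*

**Summary**

The knots of a reduced-basis smoothing spline are usually fixed before one knows which covariates matter or how rough the response is in each direction. We ask how many extra knots this costs. The number of covariates is fixed, and the penalty is diagonal in a regular product basis, such as the trigonometric one. We prove that a single set of $n$ knots serves all penalties whose spectra satisfy a convexity condition, as soon as $n$ exceeds a constant multiple of the effective dimension. This covers periodic ANOVA, anisotropic Sobolev and Matérn penalties with arbitrary smoothing parameters, orders and length scales. Under regular eigenvalue decay, knots tailored to one penalty can save only a constant factor. For the class of all coordinatewise monotone spectra, the extra factor is at most a power of the iterated logarithm $\log^*n$. For covariate densities bounded above and below, the estimator retains the full-basis rate, and the knots can be observed covariates if the sample size is much larger than $n^p\log n$. These are existence results with large constants.

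**KEYWORDS:** Basis selection, Effective dimension, Faure net, Projective uniformity, Smoothing spline, Universal discretization

## 1 | INTRODUCTION

Suppose that we observe
$$y_i=\eta_0(\boldsymbol x_i)+\epsilon_i,\qquad \boldsymbol x_i\in[0,1]^p,\quad i=1,\dots,N. \tag{1}$$
A smoothing spline with roughness penalty $J$ minimizes
$$N^{-1}\sum_{i=1}^N\{y_i-\eta(\boldsymbol x_i)\}^2+\lambda J(\eta). \tag{2}$$
Basis selection confines this minimization to the kernel sections at $n$ knots, which lowers the cost from $O(N^3)$ to $O(Nn^2)$.

Let $r$ be the growth exponent of the eigenvalues of $J$, and let $d\in[1,2]$ measure the smoothness of $\eta_0$. Gu and Kim (2002) and Ma, Huang, and Zhang (2015) keep the full-basis rate with about $N^{2/(dr+1)}$ random knots. Meng et al. (2020) use about $N^{1/(dr+1)}$ space-filling knots, for uniform covariates and $p\le dr+1$. Meng et al. (2021) treat nonuniform covariates with about $N^{2p/\{(p+2)(dr+1)\}}$ knots.

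Diao, Ai, Tian, and Yu (2023) point out that filling the cube is not enough when the response ignores some covariates or is rougher in some than in others. They rotate a lattice to improve the projections of the knots, and their experiments support the idea. Their theorem, however, concerns one fixed penalty and gives the same count as Meng et al. (2021). The question behind their proposal remains: *can one set of knots be as good, for every pattern of anisotropy, as knots chosen with that pattern known?*

The benchmark is the effective dimension $D$ of the fit. For one known kernel, $O(D)$ suitable knots suffice (Dolbeault, Krieg, & Ullrich, 2023). Käßemodel, Neumayer, and Ullrich (2026) give explicit optimal points for mixed smoothness. Random knots achieve $O(D\log D)$ (Rudi, Camoriano, & Rosasco, 2015), and for worst-case approximation their logarithm cannot be removed in general (Krieg & Ullrich, 2026). Rank-1 lattices lose half the rate for tensor product penalties (Byrenheid et al., 2017).

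Less is known about many penalties at once. Nets are simultaneously optimal for box-shaped frequency sets (Temlyakov, 2018). Results for richer families lose logarithmic factors (Chkifa et al., 2018; Adcock & Gupta, 2026). The strongest general result known to us is that of Dai, Ran, and Temlyakov (2026), who discretize all $v$-term combinations from a dictionary of size $M$ with $O\{v\log(eM/v)\}$ weighted points. Applied to a hyperbolic cross, a bound of this form gives $O(D\log\log D)$ points for all downward closed frequency sets of size $D$.

We obtain three results. First, $O(D)$ knots serve all penalties in a convex class that includes the standard anisotropic families. Second, $D(\log^*D)^{O(1)}$ knots serve all monotone spectra. Here $\log^*D$ is the number of times $\log_2$ must be applied to $D$ to reach a value at most one. This replaces the factor $\log\log D$ in the lower discretization inequality, which is the half that basis selection needs. Third, the same knots preserve the full-basis convergence rate for each of these penalties.

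Section 2 describes the penalties. Section 3 gives the knots and the theorems, Section 4 gives examples, and Section 5 discusses limitations. The proofs follow in the Supporting Information.

## 2 | ANISOTROPIC SMOOTHING SPLINES AND THEIR BASIS SELECTION

Let $\{\phi_\nu\}_{\nu\ge0}$ be an orthonormal basis of $L_2[0,1]$. For $k\in\mathbb N_0^p$ put $\phi_k(\boldsymbol x)=\prod_i\phi_{k_i}(x_i)$ and $\hat\eta(k)=\int\eta\phi_k$. We write $\|\cdot\|$ for the $L_2$ norm. A *spectrum* $\gamma:\mathbb N_0^p\to[0,\infty]$ defines a penalty and an effective dimension,
$$J(\eta)=\sum_k\frac{\hat\eta(k)^2}{\gamma(k)},\qquad D(\lambda)=\sum_k\frac{\gamma(k)}{\gamma(k)+\lambda}.$$
Terms with $\gamma(k)=0$ are excluded from the model. Terms with $\gamma(k)=\infty$ span the null space $\mathcal N_J$, and each contributes one to $D$.

The remaining terms span a space $\mathcal H_J$ with reproducing kernel $G_J=\sum\gamma(k)\phi_k\otimes\phi_k$. Given a list $S$ of knots, the estimator $\tilde\eta$ minimizes (2) over
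$$\mathcal H_S=\mathcal N_J\oplus\operatorname{span}\{G_J(\boldsymbol x,\cdot):\boldsymbol x\in S\}.$$

As in Gu and Kim (2002), the main task is to control functions that vanish at the knots. We say that $S$ *resolves* $(\gamma,\lambda)$ if
$$\|\eta\|^2\le\frac{16}{|S|}\sum_{\boldsymbol x\in S}\eta(\boldsymbol x)^2+\lambda J(\eta)\qquad\text{whenever }J(\eta)<\infty. \tag{3}$$

This requires $|S|\ge\mathcal M(\lambda):=\#\{k:\gamma(k)>\lambda\}$. Otherwise some nonzero combination of these $\phi_k$ vanishes on $S$ and violates (3). Suppose that the spectrum decays regularly, in the sense that $\mathcal M(t\lambda)\le C_0t^{-1/r}\mathcal M(\lambda)$ for $0<t\le1$ and some $r>1$. Then
$$D(\lambda)\le\int_0^1\mathcal M(t\lambda)\,dt\le\frac{C_0r}{r-1}\,\mathcal M(\lambda). \tag{4}$$
In that case order $D(\lambda)$ knots are necessary even when the penalty is known.

We call $\gamma$ *monotone* if it is nonincreasing in each $k_i$. We call it *$Q$-convex* if it is a sum of $Q$ functions of the form
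$$\exp[-\varphi\{\log(1+k_1),\dots,\log(1+k_p)\}],$$
where each $\varphi$ is convex, coordinatewise nondecreasing and may take infinite values. If $S$ resolves $(\bar\gamma,\lambda)$ and $\gamma\le\bar\gamma$, then $S$ also resolves $(\gamma,\lambda)$.

## 3 | BASIS SELECTION USING SCRAMBLED NETS

### 3.1 | Faure nets and scrambles

Let $q$ be the least prime with $q\ge p$. Identify a point of $[0,1)$ with its base-$q$ digits, in positions $0,1,2,\dots$. For $j\in\mathbb N_0^p$ write $|j|=\sum_ij_i$. A *box of shape $j$* is obtained by prescribing the first $j_i$ digits of each coordinate $i$.

The *$i$-digits* of a polynomial $P\in\mathbb F_q[t]$ are its coefficients in powers of $t-i$. Let $\boldsymbol x(P)$ be the point whose $i$th coordinate has these digits. The $q^m$ points with $\deg P<m$ form the net of Faure (1982). Put $u_j=\prod_i(t-i)^{j_i}$.

**Proposition 1.**

(a) If $|j|\le m$, every box of shape $j$ contains exactly $q^{m-|j|}$ points of the net.

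(b) Let $\Delta$ be a power of $q$ and let $l\ne i$. Adding $(q-1)\Delta$ to $j_l$ does not change the $i$-digits of $u_jP$ in positions below $j_i+\Delta$.

(c) Let $M$ be a power of $q$ and let $g\le M$. In $\{u_jP:\deg P<g\}$, the elements whose $i$-digits vanish on a given residue class of positions modulo $M$ form a subspace of codimension at most $p+1$.

Part (a) is a strong form of projective uniformity. Part (c) is the key to our argument: a whole progression of digits can be held fixed at a bounded cost.

A *scramble* (Owen, 1995) is a bijection of $\mathbb F_q^m$ under which, for every $a$, the first $a$ output digits depend only on the first $a$ input digits. Scrambling each coordinate preserves (a).

### 3.2 | The scrambled net basis selection procedure

The procedure has one integer parameter $K\ge1$.

**Step 1.** Put $R=28pK$, and take the largest $m$ with $R^{3p}q^m\le n$. If there is no such $m\ge1$, use one arbitrary knot.

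**Step 2.** For each coordinate $i$, take the family $\Sigma^{(i)}$ of $R^3$ scrambles given by Lemma 3. For every $\sigma\in\prod_i\Sigma^{(i)}$ and every $P$ of degree less than $m$, list the cube of side $q^{-m}$ with digits $\sigma^{-1}\{\boldsymbol x(P)\}$.

**Step 3.** From each listed cube take an observed covariate, or any point if the cube contains none. These knots, counted with multiplicity, form $S$.

The cubes depend only on $p$, $n$ and $K$, and $|S|\le n$.

A single net confuses a small proportion of the relevant frequencies with one another. We choose the scrambles so that no function can concentrate on these frequencies in most copies. Resolving frequencies on several lattices is an idea of Kämmerer (2018). The difficulty here is to use very few copies for all penalties at once.

### 3.3 | Theoretical analysis

**Condition 1.** For some integer $s\ge1$, put $T(g)=\sum_\nu(1+\nu)^{2s}\langle g,\phi_\nu\rangle^2$. There is a constant $C_1$ such that $\|g\|^2+\|g^{(s)}\|^2\le C_1T(g)$ for finite combinations of the $\phi_\nu$, and $T(g)\le C_1(\|g\|^2+\|g^{(s)}\|^2)$ for smooth $g$ with compact support in $(0,1)$.

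**Condition 2.** The covariates are independent with a common density satisfying $c\le f_X\le1/c$ for some $c>0$. The errors are independent of them and of each other, with mean zero and variance $\sigma_\epsilon^2$.

Condition 1 holds for the trigonometric basis, the cosine basis, and the eigenbasis of the natural spline penalty of order $s$.

**Theorem 1.** Under Condition 1, there is a constant $C$, depending only on $p$, $s$ and $C_1$, such that the following hold for all $n\ge2$ and every choice of points in Step 3.

(i) With $K=2Q$, the knots resolve every $Q$-convex spectrum at every $\lambda$ for which
$$CQ^CD(\lambda)\le n.$$

(ii) With $K=2\log^*n$, the knots resolve every monotone spectrum at every $\lambda$ for which
$$C(\log^*n)^CD(\lambda)\le n.$$

By (4), part (i) is optimal up to a constant for fixed $Q$ and regular decay. Taking $\gamma=\infty$ on a set and $\gamma=0$ elsewhere in part (ii) gives a universal discretization result.

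**Corollary 1.** Under Condition 1, the knots in (ii) satisfy $\|\eta\|^2\le16|S|^{-1}\sum_S\eta(\boldsymbol x)^2$ for every downward closed $I\subset\mathbb N_0^p$ with $C(\log^*n)^C|I|\le n$ and every $\eta\in\operatorname{span}\{\phi_k:k\in I\}$.

Now put $\Lambda(\eta)=\int\eta^2f_X$.

**Theorem 2.** Assume Conditions 1 and 2. Let $\gamma\le\bar\gamma$, where $(\bar\gamma,\lambda)$ and the knots are as in either part of Theorem 1, and let $D$ be the effective dimension of $\bar\gamma$. Suppose that $D^2=o(N)$ and that $\sum_k\hat\eta_0(k)^2\gamma(k)^{-d}\le B^2$ for some $d\in[1,2]$. Then
$$(\Lambda+\lambda J)(\tilde\eta-\eta_0)=O_P\big(\sigma_\epsilon^2D/N+B^2\lambda^d\big).$$
The spectra, $\lambda$, $B$ and $\eta_0$ may all vary with $N$.

Suppose that $D\asymp\lambda^{-1/r}$ with $r>1$, and take $\lambda\asymp N^{-r/(dr+1)}$. In case (i), $O(N^{1/(dr+1)})$ knots then give the rate $N^{-dr/(dr+1)}$. The exponent $r$ belongs to the penalty finally used, after any redundant covariates have been removed.

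Under Condition 2, the probability that some listed cube contains no covariate is at most $n\exp(-cN/n^p)$. Hence $S$ is a subsample with probability tending to one when $n^p\log n=o(N)$. Both theorems hold whether or not it is a subsample.

## 4 | EXAMPLES

Take the trigonometric basis, in which $\phi_{k_i}$ has frequency $\omega_i=\lceil k_i/2\rceil$. Consider the following periodic penalties.

**E1.** Smoothing spline ANOVA, with $\gamma(k)=\theta_u\prod_{i\in u}\omega_i^{-2m_{u,i}}$, where $u=\{i:k_i>0\}$. Setting $\theta_u=0$ removes an effect.

**E2.** Anisotropic Sobolev penalties $J(\eta)=\sum_\alpha\theta_\alpha\int(\partial^\alpha\eta)^2$, with $\theta_\alpha\ge0$.

**E3.** Matérn, product Matérn and Gaussian spectra: $(1+\sum_i\theta_i\omega_i^2)^{-\beta}$, $\prod_i(1+\theta_i\omega_i^2)^{-\beta_i}$ and $\exp(-\sum_i\theta_i\omega_i^2)$.

In each case, on the indices with support $u$, $\gamma$ equals $\exp\{-\varphi_u(\log\omega_i:i\in u)\}$ with $\varphi_u$ convex and nondecreasing. Define $\bar\gamma_u$ by replacing $\omega_i$ with $\max\{1,(1+k_i)/4\}$ for all $k$ that vanish outside $u$, and put $\bar\gamma_u=0$ elsewhere. Then $\bar\gamma=\sum_u\bar\gamma_u$ is $2^p$-convex and dominates $\gamma$. Its effective dimension is at most $7^pD(\lambda)$, because $k_i\mapsto\max\{1,\lfloor(1+k_i)/4\rfloor\}$ is at most seven-to-one.

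Thus one set of knots resolves all of E1–E3 whenever $n\ge C(p)D(\lambda)$. The constant does not depend on the smoothing parameters, orders or length scales.

For instance, consider the worst squared approximation error over $J(\eta)\le1$. The same $n$ knots give order $n^{-4}$ for a cubic spline in one covariate, $n^{-4}(\log n)^{4(v-1)}$ for a cubic interaction of $v$ covariates, and $n^{-2\beta/p}$ for an isotropic penalty of order $\beta>p/2$. Each of these orders is optimal.

## 5 | CONCLUSION AND DISCUSSION

Projective uniformity was introduced into basis selection to guard against unknown anisotropy. For the standard families in Section 4, Theorem 1 shows that complete protection costs only a constant factor.

The result has limits. The constants grow quickly with $p$. The scrambles come from a probabilistic existence argument, and we do not give an efficient construction. The penalty must be diagonal in a product basis, so oblique anisotropy is not covered at the optimal order. We prove only the lower discretization inequality, and we do not know whether the factor $(\log^*n)^C$ in part (ii) can be removed.

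## SUPPORTING INFORMATION

### S1 | Proof of Proposition 1

The box of shape $j$ containing $\boldsymbol x(P)$ encodes $P$ modulo $u_j$, so (a) is the Chinese remainder theorem.

If $M$ is a power of $q$, then $(t-l)^M=(t-i)^M+(i-l)$. Therefore $(t-l)^{(q-1)\Delta}\equiv1$ modulo $(t-i)^\Delta$, which gives (b).

The same identity shows that $u_j=u'u''$, where $u'$ is a polynomial in $(t-i)^M$ and $\deg u''<pM$. Since $\deg(u''P)<(p+1)M$, at most $p+1$ of the $i$-digits of $u''P$ lie in the given residue class. If these vanish, so do all $i$-digits of $u'u''P$ in that class. This gives (c). ∎

### S2 | Levels and loads

Put $A=4p+16$. Let $\Delta_1$ be the least power of $q$ that is at least $\max(R,C_p)$. The constant $C_p$ depends only on $p$ and is large enough for the growth comparisons below. Define
$$\Delta_{\ell+1}=q^{\lfloor\Delta_\ell^{1/4}\rfloor},\qquad g_\ell=A\log_q\Delta_\ell\quad(\ell\ge1),\qquad\Delta_0=g_1.$$
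Then $\Delta_{\ell+2}\ge q^{\Delta_\ell}$ for $\ell\ge1$, and $g_\ell\le A\Delta_{\ell-1}^{1/4}$ for $\ell\ge2$.

For $\ell\ge2$, let $M_\ell$ be the least power of $q$ with $M_\ell\ge g_\ell$. We *reserve* for level $\ell$ the positions congruent to $M_\ell/q$ modulo $M_\ell$. Different levels have disjoint reserved positions. Level 1 has none.

In S2–S4 we fix a coordinate $i$ and work with complex functions on $\mathbb F_q^a$, where $1\le a\le m$. Let $W_a$ consist of the functions that sum to zero over the last digit. A scramble acts unitarily by $U_\sigma f=f\circ\sigma^{-1}$ and preserves $W_a$.

An operator has *reach* $\Delta$ if its $(x,x')$ entry vanishes unless $x$ and $x'$ agree in all positions below $a-\Delta$. For a family $\Sigma$ of scrambles, write
$$\Sigma[B]=|\Sigma|^{-1}\sum_{\sigma\in\Sigma}U_\sigma^*BU_\sigma.$$
This operation preserves the semidefinite order, the reach, and any uniform upper bound on the diagonal.

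We identify a function $L(\xi)$, $\xi\in\mathbb F_q^a$, with the operator that multiplies the character $\exp(2\pi\sqrt{-1}\,\xi\cdot x/q)$ by $L(\xi)$. It is a convolution, and its diagonal entries equal the mean $\bar L$ of $L$.

A subspace $Z\subset\mathbb F_q^a$ has *level $\ell$* if two requirements hold:

- For some $j$ with $\Delta_{\ell-1}<a-j_i\le\Delta_\ell$, each element of $Z$ consists of the first $a$ $i$-digits of some $u_jP$ with $\deg P<g_\ell$.
- The elements of $Z$ vanish in the positions reserved for level $\ell$.

A *load of level $\ell$* is a function
$$L(\xi)=\sum_{e}c_e\,1\{\xi\cdot z=\zeta_e(z)\text{ for all }z\in Z_e\}$$
with at most $\Delta_\ell^{2p+1}$ terms. Here $Z_e$ has level $\ell$, $\zeta_e$ is a linear form on $Z_e$, and $c_e\in[0,1]$ is a multiple of $\Delta_\ell^{-A}$. Thus $\bar L=\sum_ec_e/|Z_e|$.

The convolution kernel of $L$ is supported on $\bigcup_eZ_e$, and that of any function of $L$ is supported on $\sum_eZ_e$. In particular, these operators have reach $\Delta_\ell$. Each indicator describes an affine subspace in at most $\Delta_\ell$ variables, so for each $a$ there are at most $\exp(\Delta_\ell^{2p+4})$ loads of level $\ell$.

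### S3 | Scrambling the reserved digits

This step uses the high-girth matrix groups of Margulis (1982) and the splitting of words by their first letter, as in Haagerup and Pisier (1993).

**Lemma 1.** There is a family $\Sigma_1$ of $R$ scrambles with the following property. For every $a$, every $\ell\ge2$ and every load $L$ of level $\ell$ with $\bar L\le1/R$,
$$\Sigma_1[\min(1,L)]\preceq(8/R)I+\Phi_L.$$
Here $0\preceq\Phi_L\preceq I$, $\Phi_L$ has reach $\Delta_\ell$, and its diagonal is at most $\Delta_\ell^{-2p-14}$.

*Proof.* **A group for each level.** Write $\Delta=\Delta_\ell$, $\kappa=\lceil(2p+14)\log_2\Delta\rceil$ and $V=\Delta^{A+2p+3}$. By the ping-pong lemma,
$$X=\begin{pmatrix}1&q\\0&1\end{pmatrix},\qquad Y=\begin{pmatrix}1&0\\q&1\end{pmatrix}$$
generate a free group. So $Y^vXY^{-v}$, $1\le v\le V$, are free generators of a subgroup. They and their inverses have norm at most $(2qV)^3$. Hence, for some $b_*=O(\log^2\Delta)$, no nonempty reduced word in them of length at most $4\kappa+2$ equals $I$ modulo $q^{b_*}$.

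Let $\Gamma$ be the group of matrices in $SL_2(\mathbb Z/q^{b_*})$ that are congruent to $I$ modulo $q$. Its order is $q^\rho$, where $\rho=3(b_*-1)$. Choose subgroups $\Gamma=\Gamma_0>\dots>\Gamma_\rho=\{I\}$ with successive indices $q$. Identify $\Gamma$ with $\mathbb F_q^\rho$ so that the first $b$ digits of $z$ specify the coset $z\Gamma_b$. Left multiplication is then a scramble.

**The scrambles.** Divide the positions reserved for level $\ell$ into consecutive groups of $\rho$, called *registers*. Each register extends over at most $\rho M_\ell=O(\log^3\Delta)\le\Delta_{\ell-1}/8$ positions.

We define $\sigma_1,\dots,\sigma_R$ from left to right, leaving unreserved digits unchanged and truncating at $m$ digits. Suppose that a register of level $\ell$ begins at position $b$ and that the scrambles are already defined on $\mathbb F_q^b$. Let $\mathcal Z$ consist of the first $b$ $i$-digits of all $u_jP$ with $j_i\ge b-\Delta$ and $\deg P<g_\ell$. Proposition 1(b) gives
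$$|\mathcal Z|\le1+\Delta(q\Delta)^{p-1}\Delta^A\le\Delta^{A+2p}.$$

Join distinct prefixes $y,y'\in\mathbb F_q^b$ if $\sigma_\alpha(y)-\sigma_\alpha(y')\in\mathcal Z$ for some $\alpha$. This graph has a proper coloring with at most $R|\mathcal Z|+1\le V/R$ colors. Assign a different generator $v_{\alpha,c}$ to each index $\alpha$ and color $c$. On a string whose prefix has color $c$, let $\sigma_\alpha$ replace the register value $z$ by $v_{\alpha,c}z$.

**The estimate.** We may assume $L\ne0$. Choose a register of level $\ell$ lying in $[a-\Delta_{\ell-1}/2,a)$. Every nonzero element of every $Z_e$ has a nonzero digit before this register and vanishes on it. Consequently:

$(*)$ If $\sigma_\alpha(x)-\sigma_\alpha(x')$ is a nonzero element of some $Z_e$, then $x$ and $x'$ have different colors, and their images have equal register values.

Fix a string $x_0$ with register value $z_0$. Let $\mathcal O$ be the set of strings whose register value is $\omega z_0$ for a reduced word $\omega$ of length at most $2\kappa$. This word is unique. Call $x\in\mathcal O$ *$\alpha$-exceptional* if $\omega$ begins with $v_{\alpha,c(x)}^{-1}$, where $c(x)$ is its color. Each $x$ is exceptional for at most one $\alpha$.

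If $x$ is not $\alpha$-exceptional, the register value of $\sigma_\alpha(x)$ determines the reduced word $v_{\alpha,c(x)}\omega$, and hence determines $c(x)$. By $(*)$, any $f$ supported on such strings satisfies
$$\langle U_{\sigma_\alpha}f,LU_{\sigma_\alpha}f\rangle=\bar L\|f\|^2.$$

Put $B=\Sigma_1[\min(1,L)]$ and let $f$ be supported on $\mathcal O$. For each $\alpha$, split $f$ into its exceptional part and the rest. Use $\min(1,L)\le1$ on the first part and $\min(1,L)\le L$ on the second. This gives
$$\langle f,Bf\rangle\le(2/R+2\bar L)\|f\|^2\le(4/R)\|f\|^2.$$

The operator $\min(1,L)$ connects only strings with equal register values. So one application of $B$ multiplies the register value by a word of length at most two, and $\kappa$ applications starting from $x_0$ stay in $\mathcal O$. Therefore $B^\kappa(x_0,x_0)\le(4/R)^\kappa$.

Define $\Phi_L=B\,1\{B>8/R\}$ by functional calculus. It has reach $\Delta$ and satisfies $\Phi_L\preceq(RB/8)^\kappa$. Its diagonal is thus at most $2^{-\kappa}$. ∎

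### S4 | Random shifts of the last digit

Following a girth construction by random signs is a strategy used for expander graphs by Mohanty, O'Donnell, and Paredes (2020). We need a version that treats many scales together.

We use the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3). If $Y_y$ are independent centered Hermitian matrices of order $n_0$, and $Y_y^2\preceq F_y$ for fixed matrices $F_y$, then
$$\Pr\Big\{\lambda_{\max}\Big(\sum_yY_y\Big)\ge t\Big\}\le n_0\exp\Big\{-t^2\Big/\Big(8\Big\|\sum_yF_y\Big\|\Big)\Big\}.$$

**Lemma 2.** Let $h_0=1$, and let $h_1,h_2,\dots$ be either $\Delta_1,\Delta_3,\dots$ or $\Delta_2,\Delta_4,\dots$. For each $a$ and finitely many $\nu\ge1$, let $\mathcal B_{a,\nu}$ be a set of at most $\exp(h_\nu^{2p+5})$ operators that includes zero. Assume that each lies between $0$ and $I$, has reach $h_\nu$, and has diagonal at most $h_\nu^{-2p-14}$.

Then there is a family $\Sigma$ of $R$ scrambles such that
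$$\langle f,\Sigma[B]f\rangle\le(2/R)\|f\|^2,\qquad f\in W_a,$$
for every $a$ and every sum $B=\sum_\nu B_\nu\preceq I$ with $B_\nu\in\mathcal B_{a,\nu}$.

*Proof.* Suppose that the scrambles are defined on the first $a-1$ digits. Let $\sigma_\alpha$ add a number $c_\alpha(y)\in\mathbb F_q$ to the next digit, where $y$ is the input prefix. Then $U_{\sigma_\alpha}=U'_\alpha T_\alpha$, where $U'_\alpha$ is already fixed and $T_\alpha$ performs the new shifts.

Compress all operators to $W_a$, and let $\mathcal B_\nu$ consist of all $U_\alpha'^*BU'_\alpha$ with $B\in\mathcal B_{a,\nu}$. A *$\nu$-block* is a maximal set of strings agreeing below position $a-h_\nu$. If $\Pi$ projects onto a $(\nu-1)$-block, taking traces gives
$$\|\Pi B\Pi\|\le q^{h_{\nu-1}}h_\nu^{-2p-14}\le\delta_\nu:=h_\nu^{-2p-13},\qquad B\in\mathcal B_\nu. \tag{5}$$

We construct laws $\mathsf P_\nu$ for the shifts, under which different $\nu$-blocks are independent. We also construct finite sets $\mathcal X_\nu$ of random operators, closed under adjoints. Each member has norm at most one and has mean zero under $\mathsf P_\nu$. It is block diagonal over the $\nu$-blocks, and each of its blocks depends only on the shifts in that block.

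Under $\mathsf P_0$ the shifts are independent and uniform. Put $\mathcal X_0=\{T_\alpha T_{\alpha'}^*:\alpha\ne\alpha'\}$. A uniform cyclic shift has mean zero on $W_a$, as required.

Given $\mathsf P_{\nu-1}$ and $\mathcal X_{\nu-1}$, write $h=h_\nu$. Call a $\nu$-block *good* if, on that block,
$$\|B^{1/2}\Xi B'^{1/2}\|\le h^{-2}\qquad\text{for all }B,B'\in\mathcal B_\nu,\ \Xi\in\mathcal X_{\nu-1}. \tag{6}$$
The operator in (6) is a sum of independent centered terms $Y_y$, one for each $(\nu-1)$-block. By (5),
$$Y_yY_y^*\preceq\delta_\nu B^{1/2}\Pi_yB^{1/2},\qquad Y_y^*Y_y\preceq\delta_\nu B'^{1/2}\Pi_yB'^{1/2}.$$
Apply the Hoeffding inequality to the Hermitian dilations. One inequality in (6) fails with probability at most $2q^h\exp(-h^{2p+9}/8)$. The recursion below gives $|\mathcal X_{\nu-1}|\le R^2\prod_{\nu'<\nu}(1+|\mathcal B_{\nu'}|)$, so there are at most $\exp(h^{2p+8})$ inequalities. A block is therefore good with probability at least $1-h^{-4}$.

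Let $\mathsf P_\nu$ be $\mathsf P_{\nu-1}$ conditioned on every $\nu$-block being good, and let $\mathsf E_\nu$ be its expectation. Let $\mathcal X_\nu$ consist of
$$\tfrac12(\Xi-\mathsf E_\nu\Xi)\quad\text{and}\quad\Xi^*B\Xi-\mathsf E_\nu(\Xi^*B\Xi),\qquad\Xi\in\mathcal X_{\nu-1},\ B\in\mathcal B_\nu.$$
Working within each $\nu$-block, we have
$$\|\mathsf E_\nu\Xi\|\le2h^{-4},\qquad0\preceq\mathsf E_\nu(\Xi^*B\Xi)\preceq2\,\mathsf E_{\nu-1}(\Xi^*B\Xi)\preceq2\delta_\nu I. \tag{7}$$
In the last step, terms linking different $(\nu-1)$-blocks vanish by independence and centering, and (5) bounds the others.

Fix an outcome in the support of the final law. Let $\beta_\nu$ be the maximum of $\|B^{1/2}\Xi B'^{1/2}\|$ over $\Xi\in\mathcal X_{\nu-1}$ and over all $B,B'\preceq I$ that are sums of one element from each $\mathcal B_{\nu'}$ with $\nu'\ge\nu$. Beyond the last scale, $\beta_\nu=0$.

Write $B=B_\nu+B_>$ and $B'=B'_\nu+B'_>$. The inequality $\|(B_\nu+B_>)^{1/2}Y\|\le\|B_\nu^{1/2}Y\|+\|B_>^{1/2}Y\|$, used on both sides, leaves four terms. The term with $B_\nu$ and $B'_\nu$ is at most $h^{-2}$ by (6). By (7) and the definition of $\mathcal X_\nu$,
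$$\|B_\nu^{1/2}\Xi B_>'^{1/2}\|^2=\|B_>'^{1/2}\Xi^*B_\nu\Xi B_>'^{1/2}\|\le2\delta_\nu+\beta_{\nu+1}.$$
The other mixed term is symmetric. The term with $B_>$ and $B'_>$ is at most $2h^{-4}+2\beta_{\nu+1}$. Hence
$$\beta_\nu\le h^{-2}+2(2h^{-4}+\beta_{\nu+1})^{1/2}+2h^{-4}+2\beta_{\nu+1}.$$
Since $h_{\nu+1}\ge q^h\ge h^4$, downward induction gives $\beta_\nu\le1/h_\nu$.

Finally, for $B$ as in the statement, $R\,\Sigma[B]$ on $W_a$ has the same norm as the block matrix $(B^{1/2}U_{\sigma_\alpha}U_{\sigma_{\alpha'}}^*B^{1/2})_{\alpha,\alpha'}$. That norm is at most $1+R\beta_1\le2$. ∎

**Lemma 3.** There is a family $\Sigma^{(i)}$ of $R^3$ scrambles with the following property for every $a$. Let $L_\ell$ be a load of level $\ell$ with $\bar L_\ell\le1/R$, for each $\ell$. Suppose that $\bar L_\ell\le\Delta_\ell^{-2p-14}$, except at no more than $K$ levels $\ell\ge2$. Then
$$\Big\langle f,\Sigma^{(i)}\Big[\min\Big(1,\sum_\ell L_\ell\Big)\Big]f\Big\rangle\le\frac{\|f\|^2}{2p},\qquad f\in W_a.$$

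*Proof.* Put $L'_\ell=0$ at the exceptional levels and $L'_\ell=L_\ell$ elsewhere. Define
$$\psi_\ell=\min\Big(1,\sum_{\ell'\le\ell}L'_{\ell'}\Big)-\min\Big(1,\sum_{\ell'<\ell}L'_{\ell'}\Big).$$
Then $0\le\psi_\ell\le L'_\ell$ and $\sum_\ell\psi_\ell\le1$. Moreover,
$$\min\Big(1,\sum_\ell L_\ell\Big)\le\sum_\ell\psi_\ell+\sum_{\ell\text{ exceptional}}\min(1,L_\ell).$$

As the loads vary, the operators $\Sigma_1[\psi_\ell]$ and $\Phi_{L_\ell}$ form a set of size at most $\exp(\Delta_\ell^{2p+5})$. They have the reach and diagonal required in Lemma 2. Apply that lemma to the odd levels to get a family $\Sigma_2$. Apply it to the images under $\Sigma_2[\cdot]$ of the operators at even levels to get $\Sigma_3$.

Let $\Sigma^{(i)}=\Sigma_1\circ\Sigma_2\circ\Sigma_3$, so that $\Sigma^{(i)}[B]=\Sigma_3[\Sigma_2[\Sigma_1[B]]]$. The odd and even parts of $\sum_\ell\psi_\ell$ contribute at most $2/R$ each. By Lemmas 1 and 2, each exceptional level contributes at most $10/R$. The total is $(4+10K)/R\le1/(2p)$. ∎

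### S5 | A sampling inequality in the Haar scale

Regard $W_a$ as a space of step functions on $[0,1)$, and let $W_0$ be the constants. Let $f_j$ be the orthogonal projection of $f$ onto $\bigotimes_iW_{j_i}$. Write $\|f\|_S^2=|S|^{-1}\sum_S|f(\boldsymbol x)|^2$.

Given weights $0<w_j\le1$, put $\mu_j=w_jq^{|j|-m}$. Call level $\ell$ *heavy for $(i,a)$* if
$$\mu(i,a,\ell):=\sum\{\mu_j:\Delta_{\ell-1}<a-j_i\le\Delta_\ell\}>\Delta_\ell^{-A}.$$

**Lemma 4.** Suppose that $\sum_j\mu_j\le\varepsilon:=\Delta_1^{-pA}/2$, and that at most $K$ levels are heavy for each $i$ and each $a\le m$. Then every continuous $f$ satisfies
$$\|f\|^2\le8\|f\|_S^2+5\sum_{j:\,w_j<1}\|f_j\|^2/w_j.$$

*Proof.* Averages over shrinking cubes converge uniformly to $f$, so it suffices to treat finite sums $\sum_jf_j$.

**Aliasing.** The space $\bigotimes_iW_{j_i}$ is spanned by the characters with frequencies $\xi=(\xi_1,\dots,\xi_p)$, where the digit string $\xi_i$ has length exactly $j_i$. We say that $\xi$ has shape $j$ and weight $w_j$. Among frequencies with $|j|\le m$, call two *aliases* if their characters agree on the Faure net. Call a frequency of weight one *bad* if its other aliases have total weight at least one, and *good* otherwise.

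We claim that, whenever $w_j=1$,
$$\operatorname*{average}_\sigma\ \|1_{\rm bad}\,U_\sigma f_j\|^2\le\tfrac12\|f_j\|^2. \tag{8}$$

Let $\xi$ have shape $j$. By Proposition 1(a), it has at most one other alias of any shape $j'$, and it has none unless $|j\vee j'|>m$. If it has one, then $\xi$ annihilates $\boldsymbol x(u_{j'}P)$ for all $P$ of degree less than $g:=m-|j'|$.

Assign each $j'$ with $|j'|\le m<|j\vee j'|$ to a coordinate $i$ maximizing $j_i-j'_i$. Then $g<p(j_i-j'_i)$. The shapes with $j_i-j'_i\le\Delta_0$ therefore have total weight at most $q^{p\Delta_0}\varepsilon=1/2$. Assign each remaining shape to the level $\ell$ with $\Delta_{\ell-1}<j_i-j'_i\le\Delta_\ell$.

For such a shape put $g'=\min(g,g_\ell)$. Let $H_{j'}$ consist of those $u_{j'}P$, $\deg P<g'$, whose $i$-digits vanish at the positions below $j_i$ reserved for level $\ell$. Proposition 1(c) gives $|H_{j'}|\ge q^{g'-p-1}$. Since $j'_i+g'<j_i$, the first $j_i$ $i$-digits map $H_{j'}$ bijectively onto a subspace of level $\ell$. We have
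$$1_{\rm bad}(\xi)\le\sum_{i=1}^p\min\Big(1,\sum_{j'\text{ assigned to }i}2w_{j'}1\{\xi\perp H_{j'}\}\Big), \tag{9}$$
where the inner sums run over the remaining shapes only.

**Conversion to loads.** Fix $i$ and $\ell$, and write $\Delta=\Delta_\ell$. Every shape assigned to them satisfies $j'_l\ge j_l-\Delta$ for all $l$. For a given $g'$, Proposition 1(b) shows that the indicator in (9) depends on a coordinate $j'_l\ge j_l$ only modulo $(q-1)\Delta$. Counting $g'$ as part of the type, there are at most $(q\Delta)^p(g_\ell+1)\le\Delta^{2p+1}$ types of indicator.

Merge the terms of each type, cap the coefficient at one, and round it up to a multiple of $\Delta^{-A}$. This does not decrease the right side of (9). Once the $\xi_l$ with $l\ne i$ are fixed, the result is a load $L_\ell$ in $\xi_i$. Treating the cases $g'=g<g_\ell$ and $g'=g_\ell$ separately gives
$$\bar L_\ell\le q^{p+1}\big\{2\mu(i,j_i,\ell)+\Delta^{2p+1-A}\big\}.$$
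This is always at most $1/R$, and it is at most $\Delta^{-2p-14}$ unless $\ell$ is heavy. Level 1 is never heavy.

Now fix the scrambles of the other coordinates and apply Lemma 3 for each value of $(\xi_l)_{l\ne i}$. The $i$th term of (9) contributes at most $\|f_j\|^2/(2p)$. This proves (8).

**Conclusion.** Put $f^-=\sum_{|j|\le m}f_j$ and $f^+=f-f^-$. Split the sum in the statement accordingly as $E^-+E^+$.

By Parseval's identity on the net, the mean of $|U_\sigma f^-|^2$ over the net is the sum, over alias classes, of the squared modulus of the sum of the coefficients in the class. A good frequency is the only one of weight one in its class, and the others have total weight below one. By the weighted Cauchy–Schwarz inequality, the squared coefficients at good frequencies sum to at most twice this mean plus $2E^-$. Averaging over $\sigma$ and using (8) gives
$$\tfrac12\sum_{w_j=1}\|f_j\|^2\le2\|f^-\|_S^2+2E^-.$$

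If $|j|>m$, then $w_j<1$, and each box of shape $j$ contains at most one knot from each scrambled net. Hence $\|f_j\|_S^2\le q^{|j|-m}\|f_j\|^2$. The triangle and Cauchy–Schwarz inequalities give $\|f^+\|_S^2\le\varepsilon E^+$, so $\|f^-\|_S^2\le2\|f\|_S^2+E^+$. Adding $\sum_{w_j<1}\|f_j\|^2\le E^-+E^+$ completes the proof. ∎

### S6 | Proof of Theorem 1

**Comparison of the two bases.** In one variable, let $F_b$ project onto the $\phi_\nu$ with $q^b\le1+\nu<q^{b+1}$, and let $P_a$ project onto $W_a$. We claim that
$$\|P_aF_b\|\le Cq^{-(a-b)_+-(b-a)_+/2}. \tag{10}$$

For $g$ in the range of $F_b$, Condition 1 and Sobolev interpolation give $\|g'\|\le Cq^b\|g\|$. It follows that $\|g\|_\infty^2\le Cq^b\|g\|^2$, and Poincaré's inequality gives (10) for $a>b$. The case $a=b$ is trivial.

For $a<b$, take $g\in W_a$. Multiply it by a smooth cutoff that vanishes near the multiples of $q^{-a}$ and equals one at distances beyond $q^{-b}/2$ from them. The cutoff can be chosen so that the product $\tilde g$ satisfies
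$$\|g-\tilde g\|^2+q^{-2sb}\|\tilde g^{(s)}\|^2\le Cq^{a-b}\|g\|^2.$$
Condition 1 then gives $\|F_bg\|^2\le Cq^{a-b}\|g\|^2$, which proves (10).

**Weights.** Let $\gamma$ be monotone and not identically zero. For $b\in\mathbb N_0^p$, put $\eta^b=(\bigotimes_iF_{b_i})\eta$ and
$$v_b=\min\{1,\gamma(q^{b_1}-1,\dots,q^{b_p}-1)/\lambda\},\qquad v_j^*=\sup_bv_b\,q^{-\frac32|(j-b)_+|}.$$
The sets $\{k:q^{b_i-1}<1+k_i\le q^{b_i}\text{ for all }i\}$ are disjoint, and each has at least $q^{|b|-p}$ elements. By monotonicity, and then by summing geometric series,
$$\sum_bv_bq^{|b|}\le CD,\qquad\sum_jv_j^*q^{|j|}\le CD. \tag{11}$$

Also $\sum_b\|\eta^b\|^2/v_b\le\|\eta\|^2+\lambda J(\eta)$. The one-dimensional supremum bound says that the kernel of $F_b$ has diagonal at most $Cq^b$, so $\|\eta^b\|_\infty^2\le Cq^{|b|}\|\eta^b\|^2$. Thus $\sum_b\eta^b$ converges uniformly, $\eta$ is continuous, and
$$\|\eta\|_\infty^2\le CD\{\|\eta\|^2+\lambda J(\eta)\}. \tag{12}$$

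By (10) and the definition of $v^*$,
$$\|\eta_j\|/\sqrt{v_j^*}\le C\sum_bq^{-\frac14\sum_i|j_i-b_i|}\,\|\eta^b\|/\sqrt{v_b}.$$
Young's convolution inequality now gives
$$\sum_j\|\eta_j\|^2/v_j^*\le C_2\{\|\eta\|^2+\lambda J(\eta)\}. \tag{13}$$

In case (i), replace $v^*$ by the sum of the weights constructed from the $Q$ summands of $\gamma$. This sum dominates $v^*$, so (13) persists. The second bound in (11) becomes $CQD$.

Put $w_j=\min(1,10C_2v_j^*)$. If Lemma 4 applies, then
$$\|\eta\|^2\le8\|\eta\|_S^2+\tfrac12\{\|\eta\|^2+\lambda J(\eta)\},$$
which is (3). It remains to check the two hypotheses of that lemma.

**Total mass.** We have $\varepsilon q^m\ge\varepsilon n/(qR^{3p})\ge n/(CK^{p(A+3)})$. By (11), the hypothesis on $D$ therefore gives
$$10C_2\sum_jv_j^*q^{|j|-m}\le\varepsilon, \tag{14}$$
provided the constant in the theorem is large enough. If Step 1 finds no $m\ge1$, the same hypothesis forces $D<1/2$. Then $\gamma<\lambda$ everywhere and (3) is immediate.

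**Heavy levels in case (ii).** A heavy level satisfies $\Delta_{\ell-1}<m$. Since $\Delta_{\ell+2}\ge2^{\Delta_\ell}$, there are at most $2\log^*n$ such levels.

**Heavy levels in case (i).** Fix one summand of $\gamma$. The formula for $v_b$ extends to a nonincreasing log-concave function of real $b\ge0$. Allow real $b$ and $j$ in the definition of $v_j^*$. The resulting function is log-concave, being a partial supremum of a jointly log-concave function. On each unit cube it is comparable to its lattice version, with constants depending only on $p$.

Multiply this function by $10C_2q^{|j|-m}$, and let $F$ be its marginal density in coordinate $i$. Marginals of log-concave functions are log-concave (Prékopa, 1973), and (14) gives $\int F\le1$.

If $\ell$ is heavy for $(i,a)$, then, since $Q\le\Delta_1$, some summand satisfies
$$F(t_\ell)\ge\Delta_\ell^{-A-3}\quad\text{at some }t_\ell\in[a-\Delta_\ell,\,a-\Delta_{\ell-1}].$$
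Suppose that one summand did so at two levels $\ell$ and $\ell'\ge\ell+2$. The segment from $t_\ell$ to $t_{\ell'}$ has length at least $\Delta_{\ell'-1}/2$. On its initial fraction $1/\log_q\Delta_{\ell'}$, log-concavity gives $F\ge(q\Delta_\ell)^{-A-3}$. Hence
$$\int F\ge\tfrac12\Delta_{\ell'-1}^{3/4}(q\Delta_\ell)^{-A-3}>1,$$
because $\Delta_{\ell'-1}\ge\Delta_{\ell+1}$. This is a contradiction. Each summand thus accounts for at most two heavy levels, and there are at most $2Q$ in all. ∎

### S7 | Proof of Theorem 2

Put $\|h\|_\lambda^2=(\Lambda+\lambda J)(h)$, and let $\Lambda_N$ be the empirical version of $\Lambda$. By (12) for $\bar\gamma$ and Condition 2, evaluation at $\boldsymbol x$ has a representer $e_{\boldsymbol x}$ with $\|e_{\boldsymbol x}\|_\lambda^2\le CD$.

The form $\Lambda_N-\Lambda$ therefore has expected squared Hilbert–Schmidt norm at most $CD^2/N$. With probability tending to one,
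$$\tfrac12\|h\|_\lambda^2\le(\Lambda_N+\lambda J)(h)\le\tfrac32\|h\|_\lambda^2\qquad\text{for all }h. \tag{15}$$
Similarly, $Z=N^{-1}\sum_i\epsilon_ie_{\boldsymbol x_i}$ satisfies $E\|Z\|_\lambda^2\le C\sigma_\epsilon^2D/N$.

The smoothness assumption and Hölder's inequality give
$$|J(\eta_0,h)|\le B\|h\|^{d-1}J(h)^{(2-d)/2}. \tag{16}$$
In particular, $\lambda|J(\eta_0,h)|\le CB\lambda^{d/2}\|h\|_\lambda$.

Let $\eta^*\in\mathcal H_S$ be the null-space part of $\eta_0$ plus the $J$-orthogonal projection of the rest onto the selected kernel sections. Then $h_0=\eta_0-\eta^*$ vanishes on $S$, and $J(h_0)=J(\eta_0,h_0)$. Theorem 1 gives $\|h_0\|^2\le\lambda J(h_0)$. By (16), $J(h_0)\le B^2\lambda^{d-1}$, and so $\|h_0\|_\lambda^2\le CB^2\lambda^d$.

For $h=\tilde\eta-\eta^*\in\mathcal H_S$, the normal equations read
$$(\Lambda_N+\lambda J)(h)=(\Lambda_N+\lambda J)(h_0,h)+\langle Z,h\rangle_\lambda-\lambda J(\eta_0,h).$$
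On the event (15), it follows that $\|h\|_\lambda\le C(\|Z\|_\lambda+B\lambda^{d/2})$. Since $\tilde\eta-\eta_0=h-h_0$, the theorem follows. Neither (15) nor $Z$ involves $S$, so the argument also covers knots selected from the data. ∎
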